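# Optimal sampling of thin, non-log-concave distributions using Conservative Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-log-concave density $\pi\propto e^{-U}$ on $\mathbb R^d$ with Poincaré constant $C_P$, the known sampling guarantees grow linearly with the size of the Hessian of $U$. They therefore deteriorate as the high density region becomes thin. We show that thinness costs Conservative Hamiltonian Monte Carlo only logarithmic factors. If the fourth derivative of $U$ is bounded by $\Lambda$, the algorithm with its full Jacobian converges from a warm start in $\widetilde O(d\sqrt\Lambda\,C_P)$ steps, without any convexity or nondegeneracy assumption. At inverse temperature $\beta$, this replaces a factor $\beta$ by $\sqrt\beta$. We prove that the dependence on $\sqrt\Lambda\,C_P$ is optimal, up to logarithms, among all algorithms using local information. For targets concentrating near a smooth manifold, long trajectories lower the cost to $O(\beta^{1/4})$ steps. We also identify the bias caused by omitting the Jacobian, which can remain of order one as the step size vanishes.

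**Keywords:** Hamiltonian Monte Carlo | energy-preserving integrator | non-log-concave sampling | query complexity

---

Markov Chain Monte Carlo is the standard way to sample a density $\pi\propto e^{-U}$ in statistical mechanics and Bayesian inference. Hamiltonian Monte Carlo (HMC) [1, 2] adjoins a Gaussian momentum $p$ to the position $q$ and proposes moves by integrating the dynamics of $H(q,p)=\frac12|p|^2+U(q)$, usually with the Leapfrog scheme. When $U$ is not convex, the connectivity of the target is measured by its Poincaré constant $C_P$. The best guarantees from a warm start are then proportional to $LC_P$, where $L$ bounds the Hessian of $U$ [3]. The accompanying dimension factor has been lowered from $\sqrt d$ [4, 5] to an arbitrarily small power of $d$ [6]. The linear dependence on $L$ is necessary if nothing further is assumed [7], and analyses of HMC that use higher derivatives still depend polynomially on $L$ [8].

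A thin high density region makes $L$ large even when the target is smooth and well connected. For instance, $U=\beta(|q|^2-1)^2$ concentrates on a shell of width $\beta^{-1/2}$ and has curvature of order $\beta$ across it. Such ridges slow down random walk proposals [9] and restrict Leapfrog to steps of order $\beta^{-1/2}$. Existing remedies need additional structure, such as convexity with a self-concordant metric [10, 11] or a known forward map defining the ridge [12]. Implicit integrators have been suggested as a general alternative [13].

McGregor and Wan [14] proposed Conservative Hamiltonian Monte Carlo (CHMC), which uses a reversible energy-preserving integrator. They reported improved sampling of thin targets and left a convergence theory open. Here we prove that CHMC removes the polynomial dependence on $L$ for every potential with bounded fourth derivative, and that the resulting rate is optimal. This class contains all confining quartic polynomials, including those of phase retrieval, matrix factorization and $\phi^4$ models.

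The mechanism is as follows. Energy conservation confines the trajectory to points where $U$ is near its minimum. There, the mere fact that $U$ is bounded below controls both the negative curvature and the relative variation of the Hessian. Inequalities of this type go back to Fefferman and Phong [15], and a convex version underlies Nesterov's third-order optimization methods [16].

## 1. Conservative Hamiltonian Monte Carlo with the full Jacobian

Writing $\Delta=q'-q$, we use the integrator $\Psi_\tau(q,p)=(q',p')$ defined by

$$\Delta=\tfrac\tau2(p+p'),\qquad p'=p-\tau\,\overline\nabla U(q,q'),\tag{1}$$

with the discrete gradient $\overline\nabla U=g+w$, where

$$g=\int_0^1\nabla U(q+s\Delta)\,\nu(ds),\qquad w=\frac{U(q')-U(q)-g\cdot\Delta}{|\Delta|^2}\,\Delta,\tag{2}$$

and $w=0$ if $\Delta=0$. Here $\nu$ is any probability measure on $[0,1]$ that is symmetric about $\frac12$ and has $\int s^2\,d\nu=\frac13$. Lebesgue measure gives the Average Vector Field (AVF) scheme [17]. Simpson's rule gives a scheme with finitely many evaluations, in which $w$ is Gonzalez's correction [18]. For quartic polynomials the two coincide.

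> **Pseudocode 1.** The transition $P_{\tau,N}$ from $q$, with energy cutoff $E$.
> 1. Draw $p\sim\mathcal N(0,I)$. If $H(q,p)\ge E$, return $q$.
> 2. $(q^*,p^*)\leftarrow\Psi_\tau^N(q,p)$.
> 3. $\alpha\leftarrow\min\{1,\det D\Psi_\tau^N(q,p)\}$.
> 4. Return $q^*$ with probability $\alpha$, and $q$ otherwise.

Apart from the cutoff, this is the full-Jacobian algorithm of [14]. We make the following assumptions.

* $U\in C^4(\mathbb R^d)$ is nonnegative, and $U(q_*)\le d$ at some point $q_*$. This only fixes the additive constant in $U$.
* $\|D^4U\|\le\Lambda$ everywhere, in the multilinear operator norm, with $\Lambda>0$.
* $\operatorname{Var}_\pi f\le C_P\int|\nabla f|^2d\pi$ for all Lipschitz $f$. Enlarging $C_P$ if necessary, $\sqrt\Lambda\,C_P\ge1$.

No global Hessian bound is required. From now on $L$ denotes any number with

$$L\ge\max\Big\{\sqrt\Lambda,\ \|\nabla^2U(q_*)\|,\ \int\|\nabla^2U\|\,d\pi\Big\}.$$

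The integral is finite because the Hessian grows at most quadratically. A law $\mu$ is called *$M$-warm* if $\|d\mu/d\pi\|_{L^2(\pi)}\le M$. The main theorem is proved in *SI Appendix*, Sections A–E.

**Theorem 1 (Convergence with logarithmic dependence on the Hessian).** *There are universal constants $c_1,C_1>0$ with the following property. Let $\mu$ be $M$-warm, let $0<\varepsilon<\frac12$, and set*

$$\ell=\log\frac{2dLC_PM}{\varepsilon},\quad J=\lceil C_1\ell\rceil,\quad n=2J(J+1),\quad E=100nd,\quad \tau^2=\frac{c_1}{\sqrt\Lambda\,n^2E}.$$

*Let $P$ be the sweep of $n$ transitions that applies $P_{t,1}$ $2J$ times for each of $t=\tau,\tau/2,\dots,2^{-J}\tau$. Then $P$ is well defined, preserves $\pi$, and satisfies*

$$\|\mu P^m-\pi\|_{TV}\le\varepsilon\qquad\text{for all } m\ge C_1C_P\tau^{-2}\ell .$$

*In particular, $O(d\sqrt\Lambda\,C_P\,\ell^9)$ integrator steps suffice.*

The large steps move along the high density region, and the small steps equilibrate across it. At low temperature the theorem gives the following, with no condition on the set of minimizers, which may be singular or degenerate.

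**Corollary 1 (Low temperature).** *Let $W\in C^4$ have bounded fourth derivative, minimum value $0$, and $\int|q|^2e^{-W}dq<\infty$. Let $U=\beta W$ with $\beta\ge2$, and let $C_P$ be a Poincaré constant of $\pi$. Started uniformly on the ball of radius $\beta^{-1/2}$ about a minimizer, CHMC reaches total variation error $\varepsilon$ in*

$$O\Big((1+\sqrt\beta\,C_P)\log^9\frac{\beta(1+C_P)}{\varepsilon}\Big)$$

*steps, where the implied constant depends only on $W$.*

### Implementation details

Put $A_\tau(q)=4\tau^{-2}I+\nabla^2U(q)$. Below the cutoff, (1) has exactly one solution, so no reversibility check is needed. The solution is the limit, from $\Delta=0$, of the simplified Newton iteration

$$\Delta\leftarrow\Delta-A_\tau(q)^{-1}\big[4\tau^{-2}\Delta+2\overline\nabla U(q,q+\Delta)-4\tau^{-1}p\big],\tag{3}$$

which at least halves the error at each pass, however large the Hessian is. We count integrator steps and treat these solves as exact. The Jacobian is

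$$\det D\Psi_\tau=\frac{\det(4\tau^{-2}I+2\partial_q\overline\nabla U)}{\det(4\tau^{-2}I+2\partial_{q'}\overline\nabla U)}.\tag{4}$$

With Simpson's rule, a step therefore needs three Hessians and $O(d^3)$ linear algebra, but no third or fourth derivatives. The step count in Theorem 1 is smaller than the bounds of [3–6] once $L\gg d\sqrt\Lambda$, up to logarithms.

## 2. Results

### Optimality of the rate

After rescaling space we may take $\Lambda=1$. A step in Theorem 1 then uses $U$ only within distance one of the current point. We call it a *local query* to learn $U$ on an entire ball of radius one, which includes all derivatives at its centre.

**Theorem 2 (Lower bound).** *Let $d\ge2$ and let $\kappa$ exceed a universal constant. There are a probability measure $\mu$ and a finite family of smooth potentials satisfying the assumptions with $\Lambda=1$, $C_P=\kappa$, $L=O(\log\kappa)$ and $d\mu/d\pi\le2$, such that the following holds. Every randomized algorithm that knows $\mu$, and has total variation error at most $\frac14$ on the whole family, makes at least $c\kappa/\log^3\kappa$ local queries in the worst case. The constant $c>0$ is universal.*

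The proof, in *SI Appendix*, Section F, hides half of the mass in a small well. This is a standard device, used for Hessian-bounded potentials in [7]. Theorems 1 and 2 show that, in each fixed dimension $d\ge2$, the complexity of sampling under these assumptions is $\sqrt\Lambda\,C_P$ up to logarithms.

The order four cannot be raised for efficient algorithms. Let $\Lambda_j$ bound the $j$th derivative for some $j\ge5$. Section F also shows that a sampler with running time $\operatorname{poly}(d,\ell)(1+\Lambda_j^{2/j}C_P)$ on polynomial potentials would imply $\mathrm{NP}=\mathrm{RP}$.

### Distributions concentrated near a manifold

By Theorem 2, long trajectories cannot help in general. They do help on a smooth ridge. Let $U=\beta W$, where $W\ge0$ is smooth, has bounded fourth derivative, and grows at least linearly at infinity. Assume that $\mathcal M=W^{-1}(0)$ is a compact connected submanifold of codimension $k\ge1$, and that $K_y=\nabla^2W(y)$ is positive definite on the normal space at each $y\in\mathcal M$.

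**Theorem 3 (Ballistic convergence on a ridge).** *For all $M\ge1$ and $\varepsilon>0$ there are $E,\theta,T,m$, independent of $\beta$, such that for all large $\beta$ and every $M$-warm $\mu$,*

$$\|\mu P_{\tau,N}^m-\pi\|_{TV}\le\varepsilon,\qquad\text{where }\tau=\theta\beta^{-1/4},\quad N=2\lceil T/2\tau\rceil .$$

*Thus $O(\beta^{1/4})$ integrator steps suffice.*

This is proved in *SI Appendix*, Section G. The algorithm uses one step size and is given no description of $\mathcal M$. In comparison, linear stability forces Leapfrog to take order $\beta^{1/2}$ steps for a trajectory of the same length. Step sizes of the order of the square root of the ridge width also appear in Ascher and Reich's study of the implicit midpoint rule [19].

### Approximate stationarity on thin distributions

To save work, [14] replaces the Jacobian by one, and proves a stationarity error of $O(\tau^2)$ for a fixed target. Our last theorem, proved in *SI Appendix*, Section H, identifies the law that this variant approximately preserves. Let $\widehat P_{\tau,N}$ be Pseudocode 1 with $\alpha=1$.

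**Theorem 4 (Bias of the unit Jacobian).** *Let $E\ge2d$, let $\sqrt\Lambda\,\tau^2E$ be below a universal constant, and define the probability measure*

$$\widetilde\pi\ \propto\ \mathbf 1_{\{U<E\}}\,\det\big(I+\tfrac{\tau^2}4\nabla^2U\big)^{1/3}\,\pi .$$

*Then, with a universal constant $C$,*

$$\|\widetilde\pi\widehat P_{\tau,N}^m-\widetilde\pi\|_{TV}\le CmNd\Lambda\tau^4E .$$

*In the setting of Theorem 3, fix $E,T,m$, take $N=\lceil T/\tau\rceil$, and let $\beta\to\infty$ with $\beta^{-1/2}\ll\tau\ll\beta^{-1/3}$. Then this bound tends to zero. The projections of $\widetilde\pi$ and $\pi$ onto $\mathcal M$ converge to densities proportional to*

$$(\det K_y)^{-1/6}\qquad\text{and}\qquad(\det K_y)^{-1/2},$$

*respectively, where the determinants are taken on the normal space.*

Omitting the Jacobian thus keeps only one third of the Fixman potential $\frac12\log\det K_y$ [20]. Unless $\det K_y$ is constant, the error is of order one although $\tau\to0$. For $U=\frac14\sum q_i^4$, the AVF scheme coincides with the Itoh–Abe scheme used in [14], and the extra factor is $\prod(1+\frac34\tau^2q_i^2)^{1/3}$. This agrees with the outward bias observed there.

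## 3. Discussion

For potentials with bounded fourth derivative, the polynomial cost of sampling is governed by $\sqrt\Lambda\,C_P$, and CHMC attains it. Energy conservation enters twice. It places every solution of the implicit equation in a region where the problem is nearly quadratic in the metric $A_\tau$. It also reduces the acceptance ratio to a Jacobian, which is small in logarithm because it nearly telescopes.

Several questions remain. We do not know whether the factor $d$ in Theorem 1 is necessary, and we have not optimized the power of $\ell$. Lemma 1 below does not involve the integrator, so it may also apply to other Hessian-based proposals. Finally, Theorem 3 is asymptotic in $\beta$, and a version with explicit dependence on the dimension and on the geometry of $\mathcal M$ would be useful.

## 4. Materials and methods

All results are analytical, and the proofs are given in the *SI Appendix* below.

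---

# SI Appendix

Throughout, $\eta=\sqrt\Lambda\,\tau^2$ and $\|h\|_A^2=h\cdot Ah$. In Sections A–F the constants $c,C$ and those in $O(\cdot)$ are universal, except in the proof of Corollary 1.

## A. Consequences of nonnegativity

**Lemma 1.** *Let $\eta\sqrt E\le1$, $U(o)\le E$ and $A=A_\tau(o)$.*

*(a) $\nabla^2U(o)\succeq-\sqrt{\Lambda E}\,I$. Hence $A\succeq3\tau^{-2}I$, $|h|\le\tau\|h\|_A$ and $|\nabla^2U(o)[h,h]|\le\|h\|_A^2$.*

*(b) As multilinear forms in the norm $\|\cdot\|_A$, we have $\|DU(o)\|\le C\sqrt E$, $\|D^3U(o)\|\le C\eta$, and $\|D^4U\|\le\eta^2$ everywhere.*

*(c) If $U(x)\le E$ and $|x-o|\le\tau\rho$ with $\sqrt E\le\rho\le1/\eta$, then $\|x-o\|_A\le C\rho$.*

*Proof.* Let $u(s)=U(o+sh)$, $u_j=u^{(j)}(0)$ and $b=\Lambda|h|^4$. Then

$$0\le u(s)+u(-s)\le2u_0+u_2s^2+bs^4/12.\tag{5}$$

Optimizing over $s$ gives $u_2\ge-\sqrt{bu_0}$. Since $\sqrt{\Lambda E}\le\tau^{-2}$, this proves (a).

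Let $\omega(s)=u_1s+u_3s^3/6$. As $u(\pm s)\ge0$, both $|\omega(s)|$ and $|\omega(2s)|$ are at most $B(s)=E+2u_2^+s^2+bs^4$. The identities $8\omega(s)-\omega(2s)=6u_1s$ and $\omega(2s)-2\omega(s)=u_3s^3$ give, for all $s>0$,

$$|u_1|\le2B(s)/s,\qquad |u_3|\le3B(s)/s^3.\tag{6}$$

If $\|h\|_A=1$, then $u_2\le1$ and $b\le\eta^2$. Take $s=\sqrt E$ in the first inequality and $s=1/\eta$ in the second, and polarize. This gives the first two bounds in (b), and the third follows from $|h|\le\tau\|h\|_A$.

For (c), take $h=x-o$, so that $b\le\eta^2\rho^4\le\rho^2$. We may assume $u_2>0$. Using $s=1/32$ and $s=8$ in (6),

$$|u_1|\le64E+u_2/8+b,\qquad |u_3|/6\le E+u_2/8+4b .$$

Taylor's formula then gives $E\ge u(1)\ge u_2/4-65E-6b$. Hence $\|h\|_A^2=u_2+4\tau^{-2}|h|^2\le C\rho^2$. ∎

## B. The integrator and its Jacobian

Let $r(q,q')$ be the numerator of $w$ in (2). Since $\nu$ integrates cubics exactly, $r$ is unchanged when a polynomial of degree at most four is subtracted from $U$. Subtracting the cubic Taylor polynomial at a point of the segment gives $|r|\le C\Lambda|\Delta|^4$ and $|Dr|\le C\Lambda|\Delta|^3$. Therefore $w$ is $C^1$, and

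$$\|Dw\|\le C\Lambda|\Delta|^2.\tag{7}$$

For $o$ as in Lemma 1, put $S=\nabla^2U(o)$ and $A=A_\tau(o)$, and define $e$ by

$$\overline\nabla U(q,q')=\nabla U(o)+S\big(\tfrac{q+q'}2-o\big)+e(q,q').$$

Suppose $\|q-o\|_A,\|q'-o\|_A\le\rho\le1/\eta$. Lemma 1(b), (7) and $e(o,o)=0$ give, for either partial derivative $\partial$,

$$\|A^{-1/2}(\partial e)A^{-1/2}\|\le C\eta\rho,\qquad |A^{-1/2}e|\le C\eta\rho^2.\tag{8}$$

Let $R(q,p)=(q,-p)$. From now on $c_0$ is a sufficiently small universal constant.

**Lemma 2.** *Let $E\ge2d$ and $\eta E\le c_0$. For each $(q,p)\in\Omega=\{H<E\}$, equation (1) has exactly one solution in $\mathbb R^{2d}$. The map $\Psi_\tau$ is a $C^1$ diffeomorphism of $\Omega$ that preserves $H$, and $R\Psi_\tau$ is an involution. Moreover, (4) holds and*

$$\log\det D\Psi_\tau=\frac13\log\frac{\det A_\tau(q)}{\det A_\tau(q')}+O(d\eta^2E).\tag{9}$$

*Proof.* Take $o=q$. Eliminating $p'$ turns (1) into

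$$\Delta=A^{-1}\big[4\tau^{-1}p-2\nabla U(q)\big]-2A^{-1}e(q,q+\Delta).\tag{10}$$

By Lemma 1, the first term has $A$-norm at most $C\sqrt E$. By (8), the right side is a $\frac12$-contraction of the ball $\|\Delta\|_A\le C'\sqrt E$ into itself, for a large universal $C'$ and small $c_0$. This contraction is (3).

Every solution of (1) conserves $H$, because $\overline\nabla U\cdot\Delta=U(q')-U(q)$. Hence every solution has $U(q')<E$ and $|\Delta|\le\tau\sqrt{2E}$, and it lies in the ball by Lemma 1(c). This proves existence and global uniqueness. The implicit function theorem gives smoothness, and the symmetry of $\overline\nabla U$ gives $(R\Psi_\tau)^2=I$.

In the variables $(q,q')$ we have $p=\Delta/\tau+\frac\tau2\overline\nabla U$ and $p'=\Delta/\tau-\frac\tau2\overline\nabla U$. Dividing the Jacobians of $(q',p')$ and $(q,p)$ in these variables gives (4).

Let $A'=A_\tau(q')$. Along the segment, the Hessian differs from its linear interpolant by $O(\Lambda|\Delta|^2)$. By (7) and the moments of $\nu$, the matrices in the numerator and denominator of (4) are, respectively,

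$$\tfrac23A+\tfrac13A'+O(\Lambda|\Delta|^2)\qquad\text{and}\qquad\tfrac13A+\tfrac23A'+O(\Lambda|\Delta|^2).$$

Here $\|A^{-1}\|\Lambda|\Delta|^2\le\eta^2E$. Also $Y=A^{-1/2}(A'-A)A^{-1/2}$ has norm $O(\eta\sqrt E)$ by Lemma 1(b). Expanding the logarithms,

$$\log\det D\Psi_\tau=-\tfrac13\operatorname{tr}Y+O(d\eta^2E).\tag{11}$$

Since $\log\det(I+Y)=\operatorname{tr}Y+O(d\eta^2E)$, this proves (9). ∎

Pseudocode 1 is the Metropolis rule for the $H$-preserving involution $R\Psi_\tau^N$ of $\Omega$, so $P_{\tau,N}$ preserves $\pi$ [21]. All iterates in (3) have $|\Delta|\le C\sqrt{\eta E}\,\Lambda^{-1/4}\le\Lambda^{-1/4}$, which is the locality claimed in Section 2.

## C. Tails of the Jacobian

**Lemma 3.** *Under the hypotheses of Lemma 2, let $q\sim\pi$ and $p\sim\mathcal N(0,I)$ be independent. For $s\ge1$,*

$$\mathbb P\big(H<E,\ |\log\det D\Psi_\tau|>Cd\eta s\big)\le Ce^{-s}.$$

*Proof.* On $\{U<2E\}$ let $A=A_\tau(q)$ and $\gamma=\nabla\log\det A$. Define $X=\chi(U/E)A^{-1}\gamma$ and $G=X\cdot\nabla U$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[\frac32,\infty)$.

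At a given point, change coordinates linearly so that $A=I$ there. Lemma 1, applied with $2E$, gives

$$|\gamma|\le Cd\eta,\qquad \|D(A^{-1}\gamma)\|\le Cd\eta^2,\qquad |\nabla U|\le C\sqrt E,\qquad\|\nabla^2U\|\le1.$$

Hence $|X|\le Cd\eta$ and $\|DX\|\le Cd\eta/\sqrt E$. Using $d\eta\le1$, we obtain the coordinate-free bounds

$$|\operatorname{div}X|\le C\big(d^2\eta^2+d\eta/\sqrt E\big)\le Cd\eta,\qquad |X\cdot\nabla G|\le Cd^2\eta^2 .$$

Both $X$ and $G$ are bounded. Integration by parts shows that $\phi(\lambda)=\int e^{\lambda G}d\pi$ satisfies

$$|\phi'(\lambda)|=\Big|\int(\operatorname{div}X+\lambda X\cdot\nabla G)e^{\lambda G}d\pi\Big|\le C(d\eta+|\lambda|d^2\eta^2)\phi(\lambda).$$

Thus $\phi(\pm1/(d\eta))\le C$, and $\pi(|G|>d\eta s)\le Ce^{-s}$.

Taylor's formula gives $\operatorname{tr}Y=\gamma\cdot\Delta+O(d\eta^2E)$. Substituting (10) into (11) and using (8), we find on $\Omega$ that

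$$\log\det D\Psi_\tau=\tfrac23G(q)-\tfrac4{3\tau}\,p\cdot A^{-1}\gamma+O(d\eta^2E).$$

Given $q$, the middle term is a centred Gaussian with standard deviation $O(d\eta)$. The last term is $O(d\eta)$. ∎

## D. Overlap of two sweeps

Use the parameters of Theorem 1, so that $\eta=c_1/(n^2E)$. The constant $c_1$ is chosen first, and $C_1$ afterwards. For small $c_1$, Lemmas 2 and 3 apply to every step size in the sweep.

Call a step *bad* if $H<E$ and $|\log\det D\Psi_t|>Cd\eta J$, with the constant of Lemma 3. Let $\mathcal G$ be the set of points $x$ such that

* $U(x)\le E/2$,
* $\|\nabla^2U(x)\|\le4^J\tau^{-2}$, and
* a sweep from $x$ contains a bad step with probability at most $1/100$.

**Lemma 4.** *If $x,y\in\mathcal G$ and $|x-y|\le\tau/100$, then $\|P(x,\cdot)-P(y,\cdot)\|_{TV}\le\frac14$.*

*Proof.* Let $t_1=\tau,t_2,\dots,t_n$ be the step sizes and $\mathbf p=(p_1,\dots,p_n)$ the momenta. Start from $q_0\in\{x,y\}$, and let $q_1,\dots,q_n$ be the positions obtained by accepting every proposal.

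*Step 1: removing rejections.* If $|\mathbf p|^2<E$, energy conservation gives

$$H(q_{i-1},p_i)\le E/2+|\mathbf p|^2/2<E,$$

so the cutoff is never met. The ball $\mathcal B=\{|\mathbf p|^2\le E/2\}$ has probability at least $49/50$ by Markov's inequality. A step that is not bad is rejected with probability at most $Cd\eta J$. The actual sweep therefore ends at $q_n$, with $\mathbf p\in\mathcal B$, except with probability at most $\frac3{100}+Cc_1$.

*Step 2: linearization.* Take $o=x$, $A=A_\tau(x)$ and $S=\nabla^2U(x)$. For $|\mathbf p|^2<E$ we have

$$|q_i-x|\le\tau/100+\sqrt{2E}\sum_jt_j\le6J\sqrt E\,\tau .$$

Lemma 1(c) shows that $z_i=A^{1/2}(q_i-x)$ satisfies $|z_i|\le\rho:=C\sqrt{nE}$. Equation (1) becomes

$$z_i=Q_iz_{i-1}+B_ip_i+b_i+f_i(z_{i-1},z_i),$$

$$Q_i=\frac{4-t_i^2S}{4+t_i^2S},\qquad B_i=\frac{4t_iA^{1/2}}{4+t_i^2S}.$$

Here $b_i$ is a fixed vector and $f_i=-2A^{1/2}A_{t_i}(x)^{-1}e$. Since $A_{t_i}(x)\succeq A$ and all these matrices commute, (8) gives $|f_i|\le C\eta\rho^2$ and $\|Df_i\|\le C\eta\rho$. By Lemma 1(a), $\|B_i\|\le3$ and $\|Q_i\|\le1+\eta\sqrt E$. In particular, all partial products of the $Q_i$ have norm at most $2$.

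Iterating the recursion gives

$$z_n=\mathbf Qz_0+\mathbf b+\mathbf B\mathbf p+\varphi(\mathbf p),\qquad \mathbf Q=\prod_iQ_i,$$

where $\mathbf Q,\mathbf b,\mathbf B$ are the same for both starting points. Differentiating the recursion shows that $Z=\max_i\|D_{\mathbf p}z_i\|$ satisfies $Z\le6\sqrt n+Cn\eta\rho Z$, so $Z\le12\sqrt n$. Consequently,

$$|\varphi|\le Cn\eta\rho^2\le Cc_1,\qquad \|D\varphi\|\le Cn^{3/2}\eta\rho\le Cc_1/\sqrt d.\tag{12}$$

*Step 3: the Gaussian part.* Let $\Sigma=\mathbf B\mathbf B^T=\sum_iB_i^2\prod_{j>i}Q_j^2$. We claim that

$$\Sigma\succeq\tfrac34I,\qquad\|\mathbf QA^{1/2}\|\le5/\tau.\tag{13}$$

Restrict to an eigenspace of $S$ with eigenvalue $\lambda$, so that $-1\le\lambda\tau^2\le4^J$. The identity $\lambda B_i^2=(\lambda+4\tau^{-2})(1-Q_i^2)$ telescopes to

$$\lambda\Sigma=(\lambda+4\tau^{-2})(1-\mathbf Q^2).$$

If $\lambda\tau^2\ge1$, one of the step sizes has $\lambda t^2\in[1,4]$. Then $|\mathbf Q|\le(3/5)^{2J}\le2^{-J}$, and both claims follow.

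If $0<\lambda\tau^2<1$, then $\mathbf Q^2\le Q_1^2$, so $\Sigma\ge B_1^2$. If $\lambda\le0$, all $Q_i\ge1$, and again $\Sigma\ge B_1^2$. In these two cases $B_1^2=16/(4+\lambda\tau^2)\ge3$ and $|\mathbf Q|A^{1/2}\le2\sqrt5/\tau$. This proves (13).

By (13), the laws $\mathcal N(\mathbf Qz_0+\mathbf b,\Sigma)$ for the two starting points are within total variation distance $\frac12|\Sigma^{-1/2}\mathbf QA^{1/2}(y-x)|\le\frac3{100}$.

*Step 4: the nonlinear part.* Extend $\varphi$ from $\mathcal B$ to all $\mathbf p$ by composing with the nearest-point projection onto $\mathcal B$. Put $\psi=\mathbf B^T\Sigma^{-1}\varphi$, so that $\mathbf B\mathbf p+\varphi=\mathbf B(\mathbf p+\psi)$. The map $\psi$ obeys the bounds (12), and $D\psi$ has rank at most $d$.

For small $c_1$, the map $I+\psi$ is a bi-Lipschitz bijection. By a change of variables and Gaussian integration by parts, the relative entropy of $\mathbf p+\psi(\mathbf p)$ with respect to $\mathbf p$ is

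$$\mathbb E\big[\tfrac12|\psi|^2+\operatorname{tr}D\psi-\log\det(I+D\psi)\big]\le\tfrac12\sup|\psi|^2+d\operatorname{Lip}(\psi)^2\le Cc_1^2 .$$

By Pinsker's inequality, removing $\varphi$ costs at most $Cc_1$ in total variation. Summing all errors for the two starting points gives $\frac9{100}+Cc_1\le\frac14$. ∎

## E. Proofs of Theorem 1 and Corollary 1

Overlap is usually combined with an isoperimetric inequality [22]. The next lemma needs only a Poincaré inequality and loses no dimension factor. Its proof uses local suprema, as in [23].

**Lemma 5.** *Let $P$ preserve $\pi$, and suppose $\|P(x,\cdot)-P(y,\cdot)\|_{TV}\le\frac14$ for all $x,y$ in a measurable set $\mathcal G$ with $|x-y|<3r$. With $\Gamma=32C_P/r^2+8$, every measurable $f$ with $0\le f\le1$ satisfies*

$$\operatorname{Var}_\pi(P^mf)\le\Big(\frac\Gamma{1+\Gamma}\Big)^m+\Gamma\,\pi(\mathcal G^c).$$

*Proof.* Let $\sigma_f^2=P(f^2)-(Pf)^2$. Then

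$$\int\sigma_f^2\,d\pi=\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf.\tag{14}$$

Let $\operatorname{med}(y)\in[0,1]$ be a median of $f$ under $P(y,\cdot)$. Take $x,y\in\mathcal G$ with $|x-y|<3r$, and $t>2\sigma_f(x)$. By Chebyshev's inequality and the overlap, the event $|f-Pf(x)|\ge t$ has probability less than $\frac12$ under $P(y,\cdot)$. Hence

$$|\operatorname{med}(y)-Pf(x)|\le2\sigma_f(x).\tag{15}$$

With $\sup\emptyset=0$, define

$$F_s(x)=\sup\{\operatorname{med}(y):y\in\mathcal G,\ |y-x|<s\},\qquad F(x)=\frac1r\int_r^{2r}F_s(x)\,ds .$$

If $|x'-x|=h<r$, then $F_{s-h}(x)\le F_s(x')\le F_{s+h}(x)$. Integrating,

$$|F(x')-F(x)|\le\frac hr\big(F_{3r}(x)-F_{r-h}(x)\big).$$

Thus $F$ is $1/r$-Lipschitz, with values in $[0,1]$. On $\mathcal G$, (15) gives $|F-Pf|\le2\sigma_f$ and, almost everywhere, $|\nabla F|\le4\sigma_f/r$. The Poincaré inequality for $F$ now yields

$$\operatorname{Var}_\pi Pf\le2C_P\int|\nabla F|^2d\pi+2\int(F-Pf)^2d\pi\le\Gamma\Big(\int\sigma_f^2\,d\pi+\pi(\mathcal G^c)\Big).$$

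By (14), $\operatorname{Var}_\pi Pf\le\frac\Gamma{1+\Gamma}\big(\operatorname{Var}_\pi f+\pi(\mathcal G^c)\big)$. Iterating proves the lemma. ∎

*Proof of Theorem 1.* We first show that $\pi(\mathcal G^c)\le Cne^{-J}$, treating the three conditions in turn.

By (5), $U\le2d+2$ on the ball of radius $L^{-1/2}$ about $q_*$. Hence $\int e^{-U}\ge e^{-2d-2}\omega_dL^{-d/2}$, where $\omega_d$ is the volume of the unit ball. By the Poincaré and Chebyshev inequalities, a ball of radius $(dC_Pe^J)^{1/2}$ carries mass at least $1-e^{-J}$. Therefore

$$\pi(U>E/2)\le e^{-J}+e^{2d+2-E/2}(dLC_Pe^J)^{d/2}\le2e^{-J}.$$

Since $\tau^2\le C_P$, Markov's inequality bounds the probability that the Hessian condition fails by $LC_P4^{-J}\le e^{-J}$. A sweep started from $\pi$ has law $\pi$ before every step, so by Lemma 3 it contains a bad step with probability at most $Cne^{-J}$. Markov's inequality then handles the third condition.

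Apply Lemma 5 with $r=\tau/300$. We have

$$1+\Gamma\le CC_P\tau^{-2}\le Cd\sqrt\Lambda\,C_PJ^6 .$$

For large $C_1$, it follows that $\Gamma\pi(\mathcal G^c)\le CJ^8e^{\ell-J}\le e^{-2\ell}$. Also $(\Gamma/(1+\Gamma))^m\le e^{-2\ell}$ for the stated $m$. By the Cauchy–Schwarz inequality, every measurable set $B$ satisfies

$$|\mu P^m(B)-\pi(B)|\le M\operatorname{Var}_\pi(P^m\mathbf 1_B)^{1/2}\le\sqrt2Me^{-\ell}\le\varepsilon .$$

For the smallest admissible $m$, the number of steps is $mn=O(d\sqrt\Lambda\,C_P\ell^9)$. ∎

*Proof of Corollary 1.* Take $\Lambda$ of order $\beta$. On the initial ball $U=O(1)$, so $c\beta^{-d/2}\le\int e^{-U}\le C$. It follows that $M$ and $L$ can be taken polynomial in $\beta$. Apply Theorem 1. ∎

## F. Lower bounds

We use the Holley–Stroock principle [24]: adding a function of oscillation $b$ to a potential multiplies its Poincaré constant by at most $e^b$.

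*Proof of Theorem 2.* It suffices to treat $d=2$, since we may append independent standard Gaussian coordinates.

*The family.* Fix a smooth $\chi\ge0$ that vanishes for $|q|\le2$ and equals $|q|^2/2$ for $|q|\ge3$. For large $\varrho$, put $U_0(q)=\chi(q/\varrho)$, $Z_0=\int e^{-U_0}\asymp\varrho^2$ and $\mu=e^{-U_0}/Z_0$. By Holley–Stroock, $\mu$ has Poincaré constant $O(\varrho^2)$.

Fix a smooth, radial, nonincreasing $\varphi\ge0$ that equals $1$ for $|q|\le\frac12$ and $0$ for $|q|\ge1$. Let $\delta=C_2(\log\varrho)^{1/4}$. By continuity there is $b\le3\log\varrho$ with $\int(e^{b\varphi(q/\delta)}-1)\,dq=Z_0$. For $|a|\le\varrho$, define

$$U_a(q)=U_0(q)+b-b\,\varphi\big((q-a)/\delta\big).$$

Then $\min U_a=0$ and $\|\nabla^2U_a\|=O(\log\varrho)$. For a large universal $C_2$, we also have $\|D^4U_a\|\le1$. The corresponding target is

$$\pi_a=\tfrac12\mu+\tfrac12\nu_a,$$

where $\nu_a$ is a mixture of uniform laws on the discs $B(a,s)$ with $\delta/2\le s\le\delta$. In particular, $d\mu/d\pi_a\le2$.

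*The Poincaré constant.* Let $f_s$ be the Lebesgue average of $f$ on $B(a,s)$. Since $\mu$ has constant density on $B(a,\varrho)$,

$$I:=\int_{B(a,\varrho)}|\nabla f|^2dq\le C\varrho^2\int|\nabla f|^2d\mu .$$

The Poincaré inequality on planar discs gives $|f_s-f_{s'}|^2\le CI$ whenever $s\le s'\le\min(2s,\varrho)$. Summing over dyadic radii, $|f_s-f_\varrho|^2\le CI\log^2\varrho$ for $1\le s\le\varrho$. Applying the disc inequality to each component of $\nu_a$ gives

$$\int(f-f_\varrho)^2d\nu_a\le C\delta^2\int|\nabla f|^2d\nu_a+CI\log^2\varrho .$$

Also $\int(f-f_\varrho)^2d\mu\le C\operatorname{Var}_\mu f$, because $\mu(B(a,\varrho))\ge c$. Hence $\pi_a$ has Poincaré constant at most $C\varrho^2\log^2\varrho$. Choose $\varrho$ so that this equals $\kappa$.

*The search.* Select $N_0\ge c\varrho^2/\delta^2\ge c\kappa/\log^3\kappa$ centres $a$, at mutual distance greater than $2\delta+2$. A query then meets at most one disc $B(a,\delta)$. Run an algorithm making at most $Q$ queries on the potential $U_0+b$. Its queries and output meet at most $Q+1$ discs. Some disc is therefore met with probability at most $(Q+1)/N_0$.

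For that centre $a$, the run on $U_a$ is identical until the disc is met. Its output thus lies in $B(a,\delta)$ with probability at most $(Q+1)/N_0$. Since $\pi_a(B(a,\delta))\ge\frac12$, an error of at most $\frac14$ forces $Q+1\ge N_0/4$. ∎

*Derivatives of order five and higher.* Take a satisfiable instance of positive one-in-three satisfiability, an NP-complete problem, with $d$ variables. Let

$$U=d^2\Big[\sum_i(q_i^2-1)^2+\sum_{\text{clauses }\{i,i',i''\}}(q_i+q_{i'}+q_{i''}+1)^2\Big].$$

Then $\min U=0$ and $\Lambda_j=0$ for $j\ge5$. The potential differs from a strongly convex one by a function of oscillation $O(d^3)$. By Holley–Stroock, $\ell$ is polynomial in $d$ for the uniform start on $[-1,1]^d$ and $\varepsilon=\frac14$.

Moreover, $\int e^{-U}\ge e^{-O(d\log d)}$ and $\int e^{-U/2}\le C^d$. A sample therefore has $U=O(d\log d)$ with probability tending to one, and then its signs satisfy every clause. So a sampler with the running time stated in Section 2 would find a satisfying assignment in randomized polynomial time. ∎

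## G. Proof of Theorem 3

Fix $E\ge2d$, to be specified at the end. Choose $\theta$ so that $\eta E\le c_0$, a condition that does not involve $\beta$. Replacing $W$ by $\theta^4W$, we have $U=\tau^{-4}W$.

Near $\mathcal M$ write $q=y+\tau^2\xi$, where $x=(y,\xi)$ lies in the normal bundle. In these coordinates $U$ is smooth in $(\tau,x)$, and at $\tau=0$ it equals $U_0=\frac12K_y[\xi,\xi]$. Lebesgue measure is $\tau^{2k}(1+O(\tau^2))\,dx$, locally uniformly. By Laplace's method, $\pi$ converges to the law proportional to $e^{-U_0}dx$, in total variation and with locally uniform convergence of densities. Under this law $2U_0$ is $\chi^2_k$. Put $H_0=U_0+\frac12|p|^2$.

**Step 1: the integrator extends to $\tau=0$.** Let $\Pi^\parallel,\Pi^\perp$ be the tangential and normal projections at $y$, and let $\Theta=\tau\Pi^\parallel+\tau^2\Pi^\perp$. Write $\Delta=\tau v+\tau^2\zeta$, with $v$ tangential and $\zeta$ normal. Then (1) is equivalent to

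$$F:=v+\tau^2\zeta+\tfrac12\Theta\,\overline\nabla U(q,q+\Delta)=\Pi^\parallel p+\tau\Pi^\perp p.\tag{16}$$

Since $\nabla W(y)=0$ and $K_yv=0$,

$$\nabla W(q+s\Delta)=\tau^2\big[K_y(\xi+s\zeta)+\tfrac{s^2}2D^3W(y)[v,v]\big]+O(\tau^3).$$

Nonnegativity of $W$ forces $D^3W(y)[v,v,v]=0$ for all tangential $v$. By polarization, the bracket is normal. Hence $\Theta g$ extends smoothly across $\tau=0$.

The numerator of $w$, formed with $W$, vanishes to fifth order at $\Delta=0$. With $u=v+\tau\zeta$, this gives

$$w=\sum_{|\alpha|=5}r_\alpha(q,\tau u)\,\frac{u^\alpha u}{|u|^2}$$

for smooth coefficients $r_\alpha$. Thus $F$ is $C^3$ in all its variables, across $\tau=0$.

Take $o=y$ in (8), so that $A=\tau^{-4}K_y+4\tau^{-2}I$. The matrix

$$G=\Theta A\Theta=K_y+4\Pi^\parallel+4\tau^2\Pi^\perp$$

is positive definite even at $\tau=0$. By Lemma 1(c), the solution of (16) satisfies $|G^{1/2}(v+\zeta)|\le C\sqrt E$, with $C$ universal. On the ball of twice this radius, (8) gives

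$$4\,\partial_{(v,\zeta)}F=G^{1/2}\big(I+O(\eta\sqrt E)\big)G^{1/2}.$$

By continuity the same holds at $\tau=0$, so $F$ is injective on this ball and has invertible derivative. Limit points of solutions as $\tau\to0$ provide a solution at $\tau=0$. By the implicit function theorem, $(v,\zeta)$ is $C^3$ in $(\tau,x,p)$ near $\{0\}\times\{H_0<E\}$.

The new position is $q'=y+\tau v+\tau^2(\xi+\zeta)$. Its projection onto $\mathcal M$ is $y'=y+\tau v+O(\tau^2)$. Hence $y'$, $\xi'=(q'-y')/\tau^2$ and $p'=2v+2\tau\zeta-p$ are smooth functions of $(\tau,x,p,v,\zeta)$. So $\Psi_\tau$ extends to a $C^3$ family in the coordinates $(x,p)$, and $\Psi_0$ preserves $H_0$.

The coordinates and the potential depend only on $\tau^2$, and (1) gives $\Psi_{-\tau}=\Psi_\tau^{-1}$. Therefore $\Psi_0^2=I$, and in local charts

$$\Psi_\tau^2=I+2\tau X+O(\tau^2)\quad\text{in }C^1 .$$

Here $X$ is a $C^2$ vector field tangent to the compact level sets of $H_0$. Let $\Phi$ be its flow. The standard convergence theorem for one-step methods, applied also to the variational equation, gives

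$$\Psi_\tau^N\to\Phi_T\quad\text{in }C^1\text{ on compact subsets of }\{H_0<E\}.\tag{17}$$

**Step 2: the momentum controls every position direction.** Let $X^1$ be the position component of $X$. Reversibility gives $X^1(x,0)=0$. We claim that $\partial_pX^1$ is invertible.

Three consecutive positions satisfy

$$4\tau^{-2}(q_2-2q_1+q_0)+2\overline\nabla U(q_0,q_1)+2\overline\nabla U(q_1,q_2)=0 .$$

By Lemma 1(c), all three are within $A$-distance $C\sqrt E$ of $y$. Differentiating this identity and the first step with respect to $p_0$ gives

$$\frac{\partial q_2}{\partial p_0}=\frac4\tau(A+\mathcal E_1)^{-1}\big(8\tau^{-2}I-2\tau^{-4}K_y+\mathcal E_2\big)(A+\mathcal E_3)^{-1},$$

where $\|A^{-1/2}\mathcal E_iA^{-1/2}\|\le C\eta\sqrt E$ by (8). Moreover,

$$A^{-1}\big(8\tau^{-2}I-2\tau^{-4}K_y\big)\to2(\Pi^\parallel-\Pi^\perp).$$

Hence $|\det\partial q_2/\partial p_0|\asymp\tau^{-d}/\det A\asymp\tau^{d+2k}$. In the coordinates $x$, this reads $|\det\partial x_2/\partial p_0|\asymp\tau^d$. Since $\partial x_2/\partial p_0=2\tau\,\partial_pX^1+O(\tau^2)$, the claim follows.

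**Step 3: a uniform minorization.** The set $\mathcal K=\{U_0\le E/2\}$ is compact and connected. The position component of $\Phi_T(x,p)$ is $x+TX^1(x,p)+O(T^2)$ in $C^1$, uniformly for $x\in\mathcal K$ and $|p|\le1$.

By Step 2 and the inverse function theorem, we can fix small $T,r>0$ with the following property. For each $x\in\mathcal K$, this component maps a neighbourhood of $p=0$ diffeomorphically onto a set containing $B(x,2r)$, with uniform bounds on the derivative and its inverse. By (17), the same holds for $\Psi_\tau^N$ and $B(x,r)$ when $\tau$ is small.

By (17) and the form of Lebesgue measure, $\det D\Psi_\tau^N$ is also bounded below on these sets. So there is $c>0$, independent of $\tau$, with

$$P_{\tau,N}(x,dx')\ge c\,\mathbf 1_{B(x,r)}(x')\,dx'\qquad(x\in\mathcal K).\tag{18}$$

**Step 4: convergence.** Let $0\le f\le1$, and define $\sigma_f$ as in Lemma 5 for the kernel $P_{\tau,N}$. Cover $\mathcal K$ by finitely many open balls $B_i$ of radius $r/2$ centred in $\mathcal K$. For $x\in B_i\cap\mathcal K$, (18) gives

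$$\sigma_f(x)^2\ge c\inf_a\int_{B_i}(f-a)^2dx' .$$

Each $B_i\cap\mathcal K$ has $\pi$-measure bounded below. The union of the balls is connected, so we can compare the averages of $f$ along chains of overlapping balls. This yields a constant $\Gamma\ge1$, independent of $\tau$, with

$$\inf_{a\in[0,1]}\int_{\mathcal K}(f-a)^2d\pi\le\Gamma\int\sigma_f^2\,d\pi .$$

By (14), $\operatorname{Var}_\pi f\le\Gamma(\operatorname{Var}_\pi f-\operatorname{Var}_\pi P_{\tau,N}f)+\pi(\mathcal K^c)$. Iterating,

$$\operatorname{Var}_\pi(P_{\tau,N}^mf)\le(1-1/\Gamma)^m+\pi(\mathcal K^c).$$

As $\beta\to\infty$, $\pi(\mathcal K^c)\to\mathbb P(\chi_k^2>E)$. Choose $E$ to make this limit less than $\varepsilon^2/(2M^2)$. Then choose $m$ to make the first term less than $\varepsilon^2/(2M^2)$. The Cauchy–Schwarz inequality completes the proof, as in Section E. ∎

## H. Proof of Theorem 4

The measure $\widetilde\pi$ is well defined. Indeed, $A_\tau$ is positive definite on $\{U<E\}$ and grows polynomially, and the Poincaré inequality implies that $\pi$ has all moments.

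Consider the Metropolis chain with target $\widetilde\pi$ and the same proposal $\Psi_\tau^N$ on $\Omega$. Its acceptance probability is

$$\min\Big\{1,\ \Big(\frac{\det A_\tau(q^*)}{\det A_\tau(q)}\Big)^{1/3}\det D\Psi_\tau^N(q,p)\Big\}.$$

Summing (9) along the trajectory shows that this is at least $1-CNd\eta^2E$. The chain preserves $\widetilde\pi$, and it agrees with $\widehat P_{\tau,N}$ until its first rejection. Since $\eta^2=\Lambda\tau^4$, the total variation bound follows.

In the setting of Theorem 3, this bound is $O(\beta\tau^3)$, which tends to zero. Points of $\{U<E\}$ lie within $O(\beta^{-1/2})$ of their projection $y$, so

$$\nabla^2U(q)=\beta K_y+O(\sqrt\beta).$$

Since $\sqrt\beta\ll\tau^{-2}\ll\beta$, we have, uniformly on this set,

$$\det A_\tau(q)=(1+o(1))\,(4\tau^{-2})^{d-k}\beta^k\det K_y .$$

By Laplace's method, the projection of $\pi$ has limiting density proportional to $(\det K_y)^{-1/2}$. The conditional probability of $\{U<E\}$ given $y$ tends to $\mathbb P(\chi_k^2<2E)$, which does not depend on $y$. The projection of $\widetilde\pi$ therefore has limiting density proportional to $(\det K_y)^{-1/2+1/3}=(\det K_y)^{-1/6}$. ∎
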